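# Bounding Shortcut Model Error via a Single Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortcut models use one network to generate samples in few or many steps. Espinosa-Dice et al. (2025) apply them to offline reinforcement learning, and their main theorem bounds the 2-Wasserstein distance between the generated distribution and the data at every step size. Their proof chains a Grönwall estimate, a recursion over step sizes, and a recursion over time. We replace this chain with Taylor's formula and one telescoping sum over dyadic intervals. The earlier proof also needs the drift to be Lipschitz in time, which the theorem does not assume. We remove that requirement with a short energy identity. This proves the theorem under its stated hypotheses and lowers its prefactor from $e^{3L/2}/L$ to $e^L$.

## 1 Introduction

Offline reinforcement learning (RL) trains a policy on a fixed dataset, so the policy must stay close to the behavior in that dataset. The SORL algorithm of Espinosa-Dice et al. (2025) represents the policy by a shortcut model (Frans et al., 2024) and regularizes it with two losses: *flow matching* and *self-consistency*. Their main theorem says that when both errors are small, the generated distribution is close to the data distribution under every inference budget.

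A proof of such a theorem has two tasks. It must bound the *local* errors, and it must track their *propagation* to the output. The original proof treats propagation twice, first from small steps to large steps and then from one large step to the next, and it solves a recursion each time. It treats the local discretization error by a Grönwall argument, using time regularity that is absent from the theorem's statement.

Our main observation is that both kinds of propagation can be handled at once. We turn the sampler into the exact flow by repeatedly editing its *first* remaining step. Each edit is made at a point of the exact trajectory, where the training errors are controlled, and the steps after it have total length at most one. We make the following contributions:

1. **We bound the sampling error by $e^L$ times the sum of the local errors**, with a one-paragraph proof. If time regularity is granted, as in the original proof, this and Taylor's formula are the whole argument.
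2. **We show that time regularity need not be assumed.** The stated hypotheses already bound the integrated acceleration of the flow.
3. **We recover the theorem at full strength**, with smaller constants and without the condition $L/M<1$. Its step-size-dependent version follows from the same sum.

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and for the length of an interval. For a random vector $Y$, let $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. Dots denote time derivatives.

**Flow Matching.** Let $p^\star$ be a distribution on $\mathbb R^d$ with finite second moment. Draw $\bar z_0\sim\mathcal N(0,I)$ and $\bar z_1\sim p^\star$ independently. For $t\in[0,1]$, set
$$
u=\bar z_1-\bar z_0,\qquad \bar z_t=\bar z_0+tu,\qquad v_t(z)=\mathbb E[u\mid \bar z_t=z],
$$
and let $p_t$ be the law of $\bar z_t$. The *drift* $v$ is the minimizer of the flow matching regression (Lipman et al., 2023; Liu et al., 2023). The *exact flow* is the solution of
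$$
\dot z_t=v_t(z_t),\qquad z_0\sim\mathcal N(0,I).
$$
Under the hypotheses below, $v$ is Lipschitz in $z$ and has linear growth, uniformly in $t$. The solution therefore exists, is unique, and is a Lipschitz function of $z_0$. Like the original proof, we use the basic property of flow matching: when the solution exists and is unique, $z_t\sim p_t$ for every $t$ (Liu et al., 2023).

**Shortcut Models.** Fix a power of two $M$. A *step size* is an element of $\{1/M,2/M,4/M,\dots,1\}$. Given a shortcut model $s(z,t,h)$, the sampler with step size $h$ is
$$
\hat z_0=z_0,\qquad \hat z_{t+h}=\hat z_t+h\,s(\hat z_t,t,h).
$$
Let $\hat p^{(h)}$ be the law of $\hat z_1$. Since $z_1\sim p^\star$, we have $W_2(\hat p^{(h)},p^\star)\le\|\hat z_1-z_1\|$.

## 3 Theoretical Analysis: Distance To The Data Distribution

The theorem answers the following question:

> *How far from the data can a shortcut model be when its two training errors are small?*

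**Assumption 1 (Training Errors).**

- For every $t\in\{0,1/M,\dots,1-1/M\}$, we have $\|s(z_t,t,1/M)-v_t(z_t)\|\le\epsilon_{\rm FM}$.
- For every step size $h\le 1/2$ and every $t\in\{0,2h,\dots,1-2h\}$, with $z'=z_t+h\,s(z_t,t,h)$, we have
$$
\big\|\tfrac12 s(z_t,t,h)+\tfrac12 s(z',t+h,h)-s(z_t,t,2h)\big\|\le\epsilon_{\rm SC}.
$$

**Theorem 1 (Distance To The Data Distribution).** *Let Assumption 1 hold. For all $t$ and $h$, suppose that $s(\cdot,t,h)$ is $L$-Lipschitz with $L>0$, that $v_t$ is $L_v$-Lipschitz, and that $\|v_t(z_t)\|^2\le M_v$. Then, for every step size $h$,*
$$
W_2(\hat p^{(h)},p^\star)\le e^{L}\Big(\frac{L_v\sqrt{27M_v}}{M}+\epsilon_{\rm FM}+\epsilon_{\rm SC}\log_2(Mh)\Big).\tag{1}
$$
*In particular,*
$$
W_2(\hat p^{(h)},p^\star)\le \frac{e^{3L/2}}{L}\Big(\frac{eL_v}{M}(M_v+1)+\epsilon_{\rm FM}+\epsilon_{\rm SC}\log_2M\Big).\tag{2}
$$

Inequality (2) is the theorem "Regularization To Behavior Policy" of Espinosa-Dice et al. (2025), who also assume $L/M<1$. Appendix B contains the complete proof.

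**Regularity In Time.** The first lemma of the original proof uses $|v_t(z)-v_{t'}(z)|\le L_v|t-t'|$ for all $z$. No drift covered by the theorem satisfies this. The flow map is a homeomorphism, so $p^\star$ has full support, and $v_1(z)-v_0(z)=2z-\mathbb E\bar z_1$ is unbounded. One could instead add the mean-square hypothesis $\|\partial_tv_t(z_t)\|\le L_v$. The chain rule then gives
$$
\|\ddot z_t\|=\|\partial_tv_t(z_t)+\nabla v_t(z_t)\,v_t(z_t)\|\le L_v(1+\sqrt{M_v}),
$$
and this line replaces our Lemma 2. That lemma is needed only because we add no such hypothesis.

**The Time Index In Assumption 1.** The original assumption prints $s(z',t,h)$ for the second half-step. The training algorithm and the proof in that paper both use $s(z',t+h,h)$, and so do we.

This reading is necessary. For $p^\star=\mathcal N(0,I)$, the drift is $v_t(z)=\frac{2t-1}{t^2+(1-t)^2}z$. Set $s(\cdot,t,1/M)=v_t$ and define the larger steps by the misprinted rule with zero error. The resulting model is 2-Lipschitz, but its one-step output is $(1-1/M)^Mz_0$, whose law does not approach $p^\star$ as $M\to\infty$.

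## 4 Related Work

**Shortcut Models And Flow Maps.** The theorem, the coupling through a common $z_0$, and the comparison of a step with its two halves come from Espinosa-Dice et al. (2025). Theirs is the only earlier proof we know of. Boffi et al. (2024) prove Wasserstein bounds for flow maps trained with Lagrangian and Eulerian losses.

**Telescoping Arguments.** Carrying local errors to the final time and adding them is the classical "Lady Windermere's fan" of numerical analysis (Hairer et al., 1993). Spagnoletti et al. (2026) use a telescoping argument of this kind for consistency models. Our Lemma 1 runs it over a dyadic tree, so that one sum covers all scales.

**Acceleration Of Generative Flows.** Lemma 2 starts from two known identities, which we rederive. One is Tweedie's covariance formula, given for these flows by Gao et al. (2024). The other is the momentum balance of Tsimpos and Marzouk (2025). Liu et al. (2026) record both in the form we use.

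For diffusion models, Chen et al. (2023) deduce time regularity of the score from spatial regularity. Jain and Zhang (2025), building on Benton et al. (2024), control the derivative of the score along the flow by rewriting the difficult terms as time derivatives. Lemma 2 uses the same device for a Lipschitz flow matching drift, on the whole time interval.

## 5 Discussion

The proof accounts for each term of the bound. Every dyadic interval contributes one local error, and the intervals at each scale have total length one. The finest scale contributes the discretization and flow matching errors. Each of the $\log_2(Mh)$ coarser scales contributes $\epsilon_{\rm SC}$. Every error is amplified only once, by a factor of at most $e^L$.

## A Limitations

We keep the original theorem's unconditional setting and global Lipschitz hypotheses, and the bound remains exponential in $L$. Lemma 1 applies to any flow, but Lemma 2 uses the Gaussian noise and the linear interpolation. We have not optimized the constant $27$.

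## B Proofs

### B.1 Proof of Theorem 1

**Proof Sketch.** We attach one local error to each dyadic interval and show that these errors add. Assumption 1 bounds all of them, apart from a Taylor remainder at the finest scale. The remainders are controlled by the acceleration of the flow.

**(1) Propagation.** Let $\mathcal T$ be the set of dyadic subintervals of $[0,1]$ with length between $1/M$ and $h$. For $J=[t,t+\ell]\in\mathcal T$, the step
$$
S_J(z)=z+\ell\,s(z,t,\ell)
$$
is $(1+L\ell)$-Lipschitz. Write $J^-$ and $J^+$ for the left and right halves of $J$, and define the *local error*
$$
\delta_J=\begin{cases}\|S_J(z_t)-S_{J^+}(S_{J^-}(z_t))\| & \text{if }\ell>1/M,\\[2pt] \|S_J(z_t)-z_{t+\ell}\| & \text{if }\ell=1/M.\end{cases}
$$

**Lemma 1 (Local Errors Add).** $\ \|\hat z_1-z_1\|\le e^L\sum_{J\in\mathcal T}\delta_J$.

**(2) Discretization.** Put $K=L_v^2M_v$.

**Lemma 2 (Integrated Acceleration).** *The path $z_t$ is $C^1$ on $[0,1)$ and smooth on $(0,1)$, and $\int_0^1\|\ddot z_t\|\,dt\le\sqrt{27K}$.*

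**Proof of Theorem 1.** For $J=[t,t+\ell]$, Assumption 1 and Taylor's formula give
$$
\delta_J\le\begin{cases}\ell\,\epsilon_{\rm SC} & \text{if }\ell>1/M,\\[2pt] \ell\,\epsilon_{\rm FM}+\int_J(t+\ell-r)\,\|\ddot z_r\|\,dr & \text{if }\ell=1/M.\end{cases}\tag{3}
$$
The intervals of each length tile $[0,1]$, and $\log_2(Mh)$ of the lengths exceed $1/M$. Hence
$$
\sum_{J\in\mathcal T}\delta_J\le\frac1M\int_0^1\|\ddot z_r\|\,dr+\epsilon_{\rm FM}+\epsilon_{\rm SC}\log_2(Mh).
$$
The two lemmas now give (1). Inequality (2) follows from $L\le e^{L/2}$, $\sqrt{27}<2e$, and $2\sqrt{M_v}\le M_v+1$. ∎

### B.2 Proof of Lemma 1

A *plan* is a list $(J_1,\dots,J_k)$ of intervals of $\mathcal T$ that tile some $[t,1]$ from left to right. Its *output* is $S_{J_k}\circ\dots\circ S_{J_1}(z_t)$, and the empty plan has output $z_1$. Start with the $1/h$ intervals of length $h$, whose output is $\hat z_1$, and repeat the following move:

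> If $|J_1|>1/M$, replace $J_1$ by its two halves. Otherwise, delete $J_1$.

This is a depth-first traversal of $\mathcal T$, so each interval comes first exactly once and the plan ends empty. A move keeps the map $S_{J_k}\circ\dots\circ S_{J_2}$ and changes its input by $\delta_{J_1}$ in the norm $\|\cdot\|$. The Lipschitz constant of that map is at most
$$
w_{J_1}:=\prod_{i=2}^k(1+L|J_i|)\le e^L.
$$
Summing over the moves gives $\|\hat z_1-z_1\|\le\sum_Jw_J\delta_J\le e^L\sum_J\delta_J$. ∎

### B.3 Proof of Lemma 2

**Proof Sketch.** We write $\|\ddot z_t\|^2$ as the derivative of a bounded function plus terms of size $K/t$, and then integrate against $\sqrt t$.

**Smoothness.** For $t<1$, the law of $\bar z_1$ given $\bar z_t=z$ is proportional to
$$
\exp\Big(-\frac{|z-tx|^2}{2(1-t)^2}\Big)\,p^\star(dx),\tag{4}
$$
and its mean is $z+(1-t)v_t(z)$. So $v$ is continuous for $0\le t<1$ and smooth for $0<t<1$, which gives the stated regularity of $z_t$.

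The law $p^\star$ has all moments, being a Lipschitz image of a Gaussian. The weight in (4) decreases in $|z-tx|$, so reweighting can only lower the moments of $|z-tx|$. Thus the moments of (4), and hence all derivatives of $v$, grow polynomially in $z$, locally uniformly in $t\in(0,1)$. This justifies differentiating under the expectations below.

**(1) Two identities.** Fix $0<t<1$. Let $H=\nabla v_t(z)$ and $\Sigma=\operatorname{Cov}(u\mid\bar z_t=z)$, evaluated at $z=z_t$ inside expectations and time derivatives. The covariance of (4) is $(1-t)^2\Sigma$. Differentiating its mean in $z$ therefore gives
$$
I+(1-t)H=t\Sigma.\tag{5}
$$

Next, let $f$ be a smooth vector field whose derivatives grow polynomially. Differentiating $\mathbb E\langle\dot z_t,f(z_t)\rangle=\mathbb E\langle u,f(\bar z_t)\rangle$ in $t$ gives
$$
\mathbb E\langle\ddot z_t,f(z_t)\rangle=\mathbb E\langle u,\nabla f(\bar z_t)u\rangle-\mathbb E\langle\dot z_t,\nabla f(z_t)\dot z_t\rangle=\mathbb E\operatorname{tr}[\Sigma\,\nabla f(z_t)].
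$$
At the fixed time $t$, choose $f=\partial_tv_t+(\nabla v_t)v_t$. The chain rule gives $f(z_t)=\ddot z_t$ and $\nabla f(z_t)=\dot H+H^2$, so
$$
\|\ddot z_t\|^2=\mathbb E\operatorname{tr}[\Sigma\dot H]+\mathbb E\operatorname{tr}[\Sigma H^2].\tag{6}
$$

**(2) A total derivative.** Put $B=I+H$. By (5), $B=t(\Sigma+H)$ and $\Sigma=I+\frac{1-t}{t}B$. Hence
$$
\frac{d}{dt}\,\frac12\operatorname{tr}[B(I+\Sigma)]=\frac{d}{dt}\operatorname{tr}\Big[B+\frac{1-t}{2t}B^2\Big]=\operatorname{tr}[\Sigma\dot H]-\frac{\operatorname{tr}B^2}{2t^2}.
$$
With $G(t)=\frac12\mathbb E\operatorname{tr}[B(I+\Sigma)]$, equation (6) becomes the energy identity
$$
\|\ddot z_t\|^2=\dot G(t)+\frac1{2t}\,\mathbb E\operatorname{tr}[B(\Sigma+H)]+\mathbb E\operatorname{tr}[\Sigma H^2].\tag{7}
$$

**(3) Integration.** Since $v_0(z)=\mathbb E\bar z_1-z$ and $v_1(\bar z_1)=\bar z_1$, the hypotheses force $L_v\ge1$, $d\le M_v$, and $\|\bar z_1\|^2\le M_v$. So $H$ and $B$ have operator norms at most $L_v$ and $2L_v$, while $\Sigma\succeq0$ and $\mathbb E\operatorname{tr}\Sigma\le\|u\|^2\le2M_v$. Therefore
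$$
|G|\le3K,\qquad \|\ddot z_t\|^2\le\dot G(t)+\frac{3K}{t}+2K.
$$
Integration by parts shows that $\int\sqrt t\,\dot G\,dt\le 2\sup|G|\le6K$ over any compact subinterval of $(0,1)$. By Cauchy–Schwarz,
$$
\Big(\int_0^1\|\ddot z_t\|\,dt\Big)^2\le\int_0^1\frac{dt}{\sqrt t}\int_0^1\sqrt t\,\|\ddot z_t\|^2\,dt\le2\Big(6K+6K+\frac{4K}3\Big)<27K.\qquad∎
$$

## C Explicit Dependence On The Step Size

Theorem 1 does not depend on this section. The appendix of Espinosa-Dice et al. (2025) states a second bound, with $\log_2(Mh)$ in place of $\log_2M$ in (2) and with the prefactor
$$
C_h=\frac{(1+Lh)^{1/h}-1}{L}\,e^{Lh/2}.
$$
Since $\sqrt{27M_v}\le e(M_v+1)$, the following theorem implies that bound, again without time regularity.

**Theorem 2 (Step-Size-Dependent Prefactor).** *Under the hypotheses of Theorem 1, inequality (1) also holds with $C_h$ in place of $e^L$.*

**Proof Sketch.** We keep the weights $w_J$ from Appendix B.2. Early times then carry more weight, so we need a bound on the acceleration over initial time intervals.

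**Lemma 3 (Acceleration On Initial Intervals).** *For $0<T\le1$, we have $\int_0^T\|\ddot z_t\|^2dt\le15KT$.*

### C.1 Proof of Theorem 2

For $1\le j\le1/h$, call $[(j-1)h,jh]$ the $j$-th *block*, and put $c_j=(1+Lh)^{1/h-j}$. Then $C_h=e^{Lh/2}h\sum_jc_j$.

Suppose $J$ has length $\ell$ and lies in block $j$. When $J$ comes first in the plan, it is followed by one interval of each length in some set $R\subseteq\{\ell,2\ell,4\ell,\dots,h/2\}$, and then by the later blocks. Thus $w_J=c_j\prod_{r\in R}(1+Lr)$. The set $R$ is the binary expansion of the distance from $J$ to the end of its block, so each subset occurs once per block. It follows that
$$
\sum_{|J|=\ell}\ell\,w_J=h\sum_jc_j\prod_{r\in\{\ell,2\ell,4\ell,\dots,h/2\}}\Big(1+\frac{Lr}2\Big)\le C_h.
$$
In $\sum_Jw_J\delta_J$, the training errors in (3) therefore contribute at most $C_h(\epsilon_{\rm FM}+\epsilon_{\rm SC}\log_2(Mh))$.

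It remains to bound the Taylor remainders in (3). Let $D_j$ be their sum over block $j$. By Cauchy–Schwarz and Lemma 3,
$$
D_1+\dots+D_j\le\Big(\frac{jh}{3M^2}\Big)^{1/2}(15Kjh)^{1/2}=jh\,\frac{\sqrt{5K}}M.
$$
The $c_j$ are positive and decreasing, so summation by parts gives $\sum_jc_jD_j\le\frac{\sqrt{5K}}M\,h\sum_jc_j$.

With $y=Lh/4$, every $J$ in block $j$ satisfies
$$
w_J\le c_j(1+2y)(1+y)e^{y}\le2.3\,c_j\,e^{Lh/2}.
$$
Here we used that the maximum of $(1+2y)(1+y)e^{-y}$ on $y\ge0$, attained at $y=(1+\sqrt{17})/4$, is below $2.3$. So the remainders contribute at most $2.3\,C_h\sqrt{5K}/M\le C_h\sqrt{27K}/M$. ∎

### C.2 Proof of Lemma 3

Say that a smooth positive density $p$ is *strongly log-concave with parameter $\sigma^2$* if $-\nabla^2\log p\succeq\sigma^{-2}I$. We use the standard fact that convolving such a density with $\mathcal N(0,\rho^2I)$ gives one with parameter $\sigma^2+\rho^2$ (Saumard and Wellner, 2014).

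Put $\tau=1/(2L_v)$ and $\beta=4L_v^2$. We first show that $\Sigma\preceq\beta I$ everywhere. For $t\ge\tau$, this follows from (5). To treat $t<\tau$, differentiate the logarithm of the total mass of (4) twice and use (5):
$$
-\nabla^2\log p_t=\frac{I-t^2\Sigma}{(1-t)^2}=\frac{I-tH}{1-t}\qquad(0<t<1).\tag{8}
$$
Thus $p_\tau$ is strongly log-concave with parameter $2(1-\tau)$. For $t<\tau$, the variable $\bar z_t$ has the law of $(t/\tau)\bar z_\tau$ plus an independent centered Gaussian of variance $(1-t)^2-t^2(1-\tau)^2/\tau^2$ in each coordinate. So $p_t$ has parameter
$$
\sigma^2=(1-t)^2+(\beta-1)t^2\ge1-1/\beta.
$$
By (8), $\Sigma\preceq(\beta-1)\sigma^{-2}I\preceq\beta I$, as claimed.

Hence $\mathbb E\operatorname{tr}\Sigma^2\le8K$. Substitute $B=t(\Sigma+H)$ and expand, using the bounds in step (3) of Appendix B.3:
$$
|G(t)|=\frac t2\big|\mathbb E\operatorname{tr}[(\Sigma+H)(I+\Sigma)]\big|\le\frac{13}2Kt,\qquad \frac1{2t}\mathbb E\operatorname{tr}[B(\Sigma+H)]=\frac12\mathbb E\operatorname{tr}[(\Sigma+H)^2]\le\frac{13}2K.
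$$
Integrating (7) over $(0,T)$ gives the bound $\big(\frac{13}2+\frac{13}2+2\big)KT=15KT$. ∎
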